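\documentclass[pra,aps,10pt,onecolumn,notitlepage]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tvd}{\operatorname{TVD}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal separations between input and diagonal conditioning of quantum Born machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A conditional instantaneous quantum polynomial-time (IQP) Born machine can receive its condition through the input state or through the diagonal layer. Input conditioning is known to reach families of distributions that diagonal conditioning does not. That separation assumes exact reproduction, no hidden qubits, and the Hadamard readout of an IQP circuit. We remove all three assumptions and prove matching upper bounds. With the best fixed input and the best fixed measurement, diagonal conditioning needs $\log_2\log_2K+O(1)$ hidden qubits to reach any fixed mean total variation error $0<\epsilon<1-\pi/4$ on all families of distributions supported on at most $K$ strings, and this number suffices. Input conditioning reproduces these families exactly with none. For unrestricted families on $n$ bits, the answer is therefore $\log_2n+O(1)$. For the IQP readout and every $k\geq2$, we give an explicit $k$-member family that input conditioning reproduces with a classically tractable encoder, and on which every fixed pure input has error arbitrarily close to $(1-1/k)(1-\pi/4)$ or larger, even with linearly many hidden qubits. This constant is optimal for every $k$.
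\end{abstract}
\maketitle

\section{Introduction}

A conditional generative model represents many distributions $p_c$, one for each value of a condition $c$. Born machines built from instantaneous quantum polynomial-time (IQP) circuits are convenient for this task, because their output moments can be estimated, and their parameters trained, on a classical computer \cite{nest,recio}. The condition can enter such a circuit through the phases of its diagonal layer, as in Ref.~\cite{liu}, or through its input state, as proposed by Ball\'o-Gimbernat \textit{et al.} \cite{ballo}.

Ball\'o-Gimbernat \textit{et al.} proved that the two options differ \cite[Prop.~1]{ballo}. They gave a two-member family, involving only two qubits, that classically tractable inputs reproduce exactly and that no diagonally conditioned IQP circuit on a fixed pure input does. Their proposition gives no bound on the error, and its proof relies on the final Hadamard layer. As they observe, one hidden qubit removes their example, which leads them to ask how input conditioning compares with adding hidden qubits.

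Several results bear on this question. Kurkin \textit{et al.} showed that IQP circuits with $n+1$ hidden qubits and unrestricted phases reproduce every distribution on $n$ bits \cite{kurkin}; see also Ref.~\cite{lee} for weighted mixtures. Bak\'o \textit{et al.} showed that exact universality fails with at most $(n-3)/2$ hidden qubits, even if the Hadamard gates are replaced by fractional powers \cite{bako}. Their circuits start from the all-zero input, and single-qubit gates surround the diagonal layer. With an arbitrary fixed input and measurement, diagonal conditioning becomes a quantum algorithm that makes one phase query. One query suffices to approximate any state using polynomially many additional qubits \cite{irani,rosenthal}. We are not aware of an earlier determination of how many it takes to approximate distributions.

In this work, we show that the advantage of input conditioning survives constant error, hidden qubits, and every choice of fixed measurement. We determine, up to an additive constant, the number of hidden qubits at which it disappears (Sec.~\ref{sec:general}, Theorem~\ref{thm:general}). For the IQP readout, we find the optimal error for each number of conditions and show that it persists up to linearly many hidden qubits, on explicit families that keep the classical trainability of Ref.~\cite{ballo} (Sec.~\ref{sec:iqp}, Theorem~\ref{thm:iqp}).

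\section{Conditional Born machines}

A \emph{weighted family} is a finite family of distributions $p_c$ on $\{0,1\}^n$ together with a probability distribution on the conditions. A model with outputs $q_c$ has \emph{mean error} $\E_c\tvd(p_c,q_c)$, where
\begin{equation}
\tvd(p,q)=\tfrac12\sum_x|p(x)-q(x)|=1-\sum_x\min\{p(x),q(x)\}.
\end{equation}
A lower bound on the mean error also holds for the worst member. A distribution is \emph{$K$-sparse} if its support has at most $K$ strings. We write $\chi_x(z)=(-1)^{x\cdot z}$, and $\log$ has base two.

\subsection{Input conditioning}
\label{sec:input}

An input-conditioned machine applies one IQP unitary $H^{\otimes n}D(\boldsymbol\theta)H^{\otimes n}$, with polynomially many Pauli-$Z$ generators, to an input $\ket{\phi(c)}$ and measures in the computational basis. It can be trained classically if its reference state $\ket{\psi_c}=H^{\otimes n}\ket{\phi(c)}$ has an efficient \emph{sampling-and-ratio interface}: one can draw $z$ exactly from $|\psi_c(z)|^2$ and evaluate $\psi_c(z\oplus a)/\psi_c(z)$ \cite{ballo}. We allow the sampler expected polynomial time.

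We use the encoder from the proof of Ref.~\cite[Prop.~1]{ballo},
\begin{equation}
\ket{\psi_c}=D(\boldsymbol\theta)^\dagger H^{\otimes n}\ket{\omega_c},
\qquad \ket{\omega_c}=\sum_x\sqrt{p_c(x)}\ket x .
\label{eq:encoder}
\end{equation}
It reproduces $p_c$ exactly for any fixed IQP unitary, without hidden qubits. The phases of $D(\boldsymbol\theta)$ are efficiently computable, so the interface is efficient whenever that of $H^{\otimes n}\ket{\omega_c}$ is. For a $K$-sparse target, this state is a sum of at most $K$ product states. It is therefore a matrix product state of bond dimension at most $K$, and the interface costs $\operatorname{poly}(n,K)$ \cite{nest}.

\subsection{Diagonal conditioning with an arbitrary readout}

A \emph{diagonally conditioned machine with $m$ hidden qubits} acts on $n+m$ qubits and outputs
\begin{equation}
q_c(x)=\bra\psi D_c^\dagger E_xD_c\ket\psi,\qquad x\in\{0,1\}^n .
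\label{eq:model}
\end{equation}
Each $D_c$ is an arbitrary diagonal unitary. The reference state $\ket\psi$ and the \emph{readout} $\{E_x\}$, a positive operator-valued measure, may be tailored to the family but do not depend on $c$. The \emph{IQP readout} measures the $n$ visible qubits in the $X$ basis and discards the rest. Proposition~1 of Ref.~\cite{ballo} concerns this readout with $m=0$.

With a general readout, Eq.~\eqref{eq:model} covers every circuit $V'U_cV$ with fixed $V,V'$ and mutually commuting $U_c$, followed by any fixed postprocessing. Commuting-generator circuits \cite{bowles} and fractional IQP circuits with condition-independent orders \cite{bako} are examples. It also covers mixed inputs and any number of further qubits on which $D_c$ does not act. Indeed, a purification of the input has the form $\sum_z\psi(z)\ket z\ket{\xi_z}$, and the isometry $\ket z\mapsto\ket z\ket{\xi_z}$ can be moved past $D_c$ into the readout.

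\section{Optimal separations}

\subsection{Separation for every readout}
\label{sec:general}

For an integer $1\leq\kappa\leq n/4$, define a weighted family $\mathcal S_\kappa$ as follows. Draw $M$ uniformly from $\{2,4,\dots,2^\kappa\}$, and then draw $M$ independent uniform strings. The condition is the list $c=(x_1,\dots,x_M)$, and $p_c$ is its empirical distribution.

Let $m^*(n,K,\epsilon)$ be the least $m$ such that every weighted family of $K$-sparse distributions has a diagonally conditioned machine with $m$ hidden qubits and mean error at most $\epsilon$.

\begin{theorem}
\label{thm:general}
Fix $0<\epsilon<1-\pi/4$. For all $n$ and all $2\leq K\leq2^n$,
\begin{equation}
m^*(n,K,\epsilon)=\log\log K+O_\epsilon(1).
\label{eq:main}
\end{equation}
More precisely:

(i) There is $a_\epsilon>0$ such that every diagonally conditioned machine with mean error at most $\epsilon$ on $\mathcal S_\kappa$ has $2^m\geq a_\epsilon\kappa$, whatever its input and readout. Input conditioning reproduces $\mathcal S_\kappa$ exactly with any fixed IQP unitary, no hidden qubits, and an interface of cost $\operatorname{poly}(n,2^\kappa)$.

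(ii) Every weighted family of $K$-sparse distributions has a diagonally conditioned machine with mean error at most $\epsilon$ and $m\leq\log\log K+O(\log(1/\epsilon))$. Its reference state is $\ket+^{\otimes(n+m)}$, its phases are $\pm1$, and its readout is a circuit of size polynomial in $n+m$.

(iii) With the same reference state and $m\leq2\log n+O(\log(1/\epsilon))$, there is a single readout with which every distribution on $n$ bits can be reproduced within TVD $\epsilon$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:general}. Equation~\eqref{eq:main} follows from part (ii) and from part (i) with $\kappa=\min\{\lfloor\log K\rfloor,\lfloor n/4\rfloor\}$; the lower bound is trivial for $n<4$. Taking $\kappa=\lfloor\log n\rfloor$ gives a family with an efficient interface on which every form of commuting conditioning has error at least $1-\pi/4-o(1)$, where $1-\pi/4\approx0.215$, as long as $2^m=o(\log n)$. Taking $K=2^n$ shows that general families cost $\log n+O_\epsilon(1)$ hidden qubits.

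The constant $\pi/4$ is familiar from phase-only holography. There it is the fraction of the light that survives when the magnitude of a complex Gaussian field is discarded \cite{goodman}, and Wyrowski bounded this fraction for general fields by the squared ratio of the $L^1$ and $L^2$ norms \cite{wyrowski}. Both of our lower bounds start from that inequality. The work in part (i) lies in showing that no readout makes the relevant field appreciably flatter than a Gaussian. The field is a sum of $M$ contributions, one per target string. An entropy argument rules out arranging their interference. The remaining option is to concentrate each contribution on about a fraction $1/M$ of the register, and $m$ hidden qubits allow this at only $O(2^m)$ dyadic values of $M$.

Part (ii) uses exactly this remaining option. A small register, measured first, announces a scale $l$. Then $l$ qubits are measured in the $Z$ basis and the others in the $X$ basis, and an affine map depending on $l$ is applied to the outcome.

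\subsection{Size of the gap for the IQP readout}
\label{sec:iqp}

A general readout reproduces any family with few members, since $D_c$ can write $c$ into the register. For the IQP readout, two members already give a robust separation. Put
\begin{equation}
\Delta_k=\Bigl(1-\frac1k\Bigr)\Bigl(1-\frac\pi4\Bigr).
\end{equation}

\begin{theorem}
\label{thm:iqp}
Let $k\geq2$, and consider diagonally conditioned machines with the IQP readout and an arbitrary fixed pure input.

(i) For every $\delta>0$ there is $\alpha>0$ such that, for all sufficiently large $n$, an explicit family of $k$ equally weighted members forces mean error at least $\Delta_k-\delta$ whenever $m\leq\alpha n$. Input conditioning reproduces this family exactly with any fixed IQP unitary, no hidden qubits, and an efficient interface.

(ii) For every weighted family with $k$ members and every $m$, some such machine has mean error at most $\Delta_k+C2^{-m/3}$, where $C$ is an absolute constant.
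\end{theorem}

\noindent The proof is in Appendix~\ref{app:iqp}. For two members, as in Ref.~\cite{ballo}, the largest gap that survives every constant number of hidden qubits is thus $(4-\pi)/8\approx0.107$. The linear order in part (i) is optimal, because $n+1$ hidden qubits give zero error \cite{kurkin}. Since $\Delta_k<1-\pi/4$, part (ii) also shows that $m^*(n,K,\epsilon)$ is bounded for $\epsilon>1-\pi/4$, so the error threshold in Theorem~\ref{thm:general} cannot be raised.

\section{Discussion}

For any fixed positive error below $1-\pi/4$, replacing input conditioning by diagonal conditioning costs $\Theta(n)$ hidden qubits with the IQP readout and $\log n+O(1)$ with the best readout. One round of feed-forward and an affine map account for this exponential difference. With that readout, each output parity is a sum of polynomially many Pauli strings. Its expectation can therefore still be estimated classically when the phases are efficiently computable \cite{nest}.

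These results concern expressivity. The lower bounds hold for every generator set, whereas the upper bounds, like that of Ref.~\cite{kurkin}, may use exponentially many generators. The separations are asymptotic, so they do not replace the exact example of Ref.~\cite{ballo} at small $n$. The constant $\alpha$ is smaller than the coefficient $1/2$ obtained for exact reproduction from the all-zero input \cite{bako}. Finally, the interface in Theorem~\ref{thm:general}(i) is polynomial in $n$ only for $\kappa=O(\log n)$. Against arbitrary readouts, the bound that we prove for efficient encoders is thus $\log\log n-O(1)$, which is tight for polynomially sparse targets.

\section{Conclusions and outlook}

The limitation of diagonal conditioning holds whenever the condition enters through one commuting layer, and Theorems~\ref{thm:general} and \ref{thm:iqp} give its size and its cost in hidden qubits. Two questions remain. The first is whether some family with an efficient interface forces $\Omega(\log n)$ hidden qubits for every readout. The second is the exact cost of one readout that serves all distributions, which Theorem~\ref{thm:general} places between $\log n-O(1)$ and $2\log n+O(1)$.

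\appendix

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}

In both appendices, $N=2^n$, $d=2^m$, and $C$ denotes an absolute constant that may change from line to line.

\subsection{Lower bound}

Section~\ref{sec:input} proves the claim about input conditioning in part (i). For the lower bound, we may assume $d\leq\kappa$. We combine Lindeberg's replacement method with the device of adding Gaussian noise to bound mutual information, used for example in Ref.~\cite{russo}.

\emph{Reduction to an $L^1$ norm.} Let $\mu(z)=|\psi(z)|^2$ on the support of $\psi$. All integrals, norms, and inner products below refer to $\mu$, and $\|\cdot\|$ is the $L^2$ norm. Pull the readout back along the isometry $f\mapsto\sum_zf(z)\psi(z)\ket z$, and let $A_x$ be the positive square roots of the resulting operators on $L^2(\mu)$. Then
\begin{equation}
\sum_xA_x^2=I,\qquad \frac1N\sum_x\Tr A_x^2\leq d,\qquad q_c(x)=\|A_xf_c\|^2,
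\label{eq:povm}
\end{equation}
where $f_c$ is the diagonal of $D_c$, so $|f_c|=1$. Put $\Lambda_x(z)=\sum_e|(A_xe)(z)|^2$, where $e$ runs over an orthonormal basis. Then $\int\Lambda_x=\Tr A_x^2$, and Cauchy--Schwarz gives
\begin{equation}
|(A_xv)(z)|^2\leq\Lambda_x(z)\|v\|^2 .
\label{eq:envelope}
\end{equation}

Draw $c=(x_1,\dots,x_M)$. If the strings are distinct, set
\[
v_j=\alpha_j\sqrt M\,A_{x_j}f_c,\qquad \alpha_j=\min\{1,(Mq_c(x_j))^{-1/2}\}.
\]
Otherwise set all $v_j=0$. In both cases $\|v_j\|\leq1$. Define
\[
g_j=M^{-1/2}A_{x_j}v_j,\qquad g=\sum_jg_j,\qquad s=\frac1M\sum_j\|v_j\|^2\leq1 .
\]
For distinct strings, $s=\sum_j\alpha_j^2q_c(x_j)=1-\tvd(p_c,q_c)$, and $\langle f_c,g\rangle=\sum_j\alpha_jq_c(x_j)\geq s$. A repetition has probability at most $M^2/N\leq N^{-1/2}$. With $\bar s=\E s$, we obtain
\begin{equation}
\E\tvd(p_c,q_c)\geq1-\bar s-N^{-1/2},\qquad \bar s\leq\E\int|g| .
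\label{eq:reduction}
\end{equation}
For distinct strings we also have $\sum_j\|A_{x_j}F\|^2\leq\|F\|^2$ for every $F$. By duality, every index set $B$ satisfies
\begin{equation}
\Bigl\|\sum_{j\in B}g_j\Bigr\|^2\leq\frac1M\sum_{j\in B}\|v_j\|^2 .
\label{eq:bessel}
\end{equation}

Fix an integer $R\geq1$ and a real $T\geq1$. Independently of the strings, draw $L$ uniformly from $\{2,4,\dots,2^R\}$ and assign each index $j$ independently and uniformly to one of $L$ blocks $B_1,\dots,B_L$. Write $G_b=\sum_{j\in B_b}g_j$.

\emph{The block sums are small.} Let $w(y)=\min\{y,y^3\}$ for $y\geq0$. We claim that
\begin{equation}
\E\sum_{b=1}^L\int w(|G_b|)\leq C\Bigl(\frac1R+\frac d\kappa\Bigr).
\label{eq:small}
\end{equation}
The function $w$ is increasing, $w(y)\leq y^2$, and $w(\lambda y)\leq\lambda^3w(y)$ for $\lambda\geq1$. Summing two geometric series gives, for $y>0$,
\begin{equation}
\sum_{l\in\mathbb Z}2^l\,w\bigl(\sqrt{y/2^l}\bigr)
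=y\sum_{l\in\mathbb Z}\min\bigl\{\sqrt{y/2^l},\sqrt{2^l/y}\bigr\}\leq7y .
\label{eq:dyadic}
\end{equation}

Fix $c$, $L$, and a point $z$, so that only the assignment is random, and let $\Sigma=\sum_j|g_j|^2$. Write
\[
G_b=\frac gL+\sum_j\Bigl(\mathbf 1_{j\in B_b}-\frac1L\Bigr)g_j=\frac gL+U+U',
\]
where $U$ collects the terms with $|g_j|\leq1$ and $U'$ the others. Then $\E w(|U'|)\leq\E|U'|\leq(2/L)\sum_jw(|g_j|)$. For independent centered variables $X_j$, Rosenthal's inequality \cite{hprosenthal} states that $\E|\sum X_j|^3\leq C(\sum\E|X_j|^2)^{3/2}+C\sum\E|X_j|^3$. Hence
\[
\E|U|\leq\sqrt{\Sigma/L},\qquad
\E|U|^3\leq C(\Sigma/L)^{3/2}+\frac CL\sum_jw(|g_j|).
\]
Using $\E w(|U|)\leq\min\{\E|U|,\E|U|^3\}$ and $w(y_1+y_2+y_3)\leq27\sum_iw(y_i)$, we get
\[
\sum_b\E\,w(|G_b|)\leq C\Bigl[\frac{|g|^2}L+L\,w\bigl(\sqrt{\Sigma/L}\bigr)+\sum_jw(|g_j|)\Bigr].
\]
Now integrate over $z$ and average over $L$ and $c$. Equation~\eqref{eq:bessel} gives $\int|g|^2\leq1$ and $\int\Sigma\leq1$. The first term in brackets therefore contributes at most $1/R$, and by Eq.~\eqref{eq:dyadic} the second contributes at most $7/R$. By Eqs.~\eqref{eq:povm}, \eqref{eq:envelope}, and \eqref{eq:dyadic}, the third contributes at most
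\[
\frac1\kappa\sum_{l=1}^\kappa\frac{2^l}N\sum_x\int w\bigl(\sqrt{\Lambda_x/2^l}\bigr)\leq\frac{7d}\kappa .
\]
This proves Eq.~\eqref{eq:small}.

\emph{A block is nearly uncorrelated with the others.} For a fixed $\zeta\in\mathbb C$ with $|\zeta|\leq T$, put
\[
Y_b=\re(\zeta G_b),\qquad F_b=\prod_{a<b}e^{iY_a}\prod_{a>b}e^{-Y_a^2/2},\qquad \eta=(d/n)^{1/4}\leq1 .
\]
We claim that
\begin{equation}
\E\sum_{b=1}^L\Bigl|\int Y_bF_b\Bigr|\leq CT^24^R\eta .
\label{eq:drift}
\end{equation}
Condition on $M$, $L$, and the assignment, which leaves the strings independent and uniform. Fix $b$, and let $F$ be $F_b$ or its complex conjugate. Since $2Y_b=\zeta G_b+\overline{\zeta G_b}$ and $L\leq2^R$, it suffices to show that $\E|\langle F,G_b\rangle|\leq CTL\eta$.

For $j\notin B_b$, let $\tilde v_j=v_j+\tau\gamma_j$, where $\tau=\eta/\sqrt d$ and the $\gamma_j$ are independent standard complex Gaussian vectors in $L^2(\mu)$. Define $\tilde G_a$, for $a\neq b$, and $\tilde F$ by using $\tilde v_j$ in place of $v_j$. By Eq.~\eqref{eq:povm},
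\[
\E\|\tilde G_a-G_a\|^2=\frac{\tau^2}M\sum_{j\in B_a}\E\Tr A_{x_j}^2\leq\eta^2 .
\]
The functions $e^{iy}$ and $e^{-y^2/2}$ are $1$-Lipschitz and bounded by one. Therefore $\E\|F-\tilde F\|\leq TL\eta$, and since $\|G_b\|\leq1$, it remains to bound $\E|\langle\tilde F,G_b\rangle|$.

The function $\tilde F$ is determined by $Z=(x_j,\tilde v_j)_{j\notin B_b}$. Since the strings are independent, the mutual informations, in nats, satisfy
\begin{equation}
\sum_{j\in B_b}I(x_j;Z)\leq I\bigl((x_j)_{j\in B_b};Z\bigr)
\leq I\bigl(c;(\tilde v_j)_{j\notin B_b}\bigr)\leq\frac M{\tau^2}.
\label{eq:info}
\end{equation}
The last step holds because, given $c$, the relative entropy of the law of $\tilde v_j$ with respect to that of $\tau\gamma_j$ is $\|v_j\|^2/\tau^2$.

Let $\mathcal H=\{x:\|A_x\tilde F\|^2>N^{-1/2}\}$. This set is determined by $Z$ and has at most $N^{1/2}$ elements. The event $x_j\in\mathcal H$ would thus have probability at most $N^{-1/2}$ if $x_j$ were independent of $Z$. Data processing applied to this event gives
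\[
\Pr(x_j\in\mathcal H)\,\ln N^{1/2}\leq I(x_j;Z)+\ln2 .
\]
Let $\nu$ count the $j\in B_b$ with $x_j\in\mathcal H$. By Eq.~\eqref{eq:info} and $\tau\leq1$, we have $\E\nu\leq5M/(\tau^2n)=5M\eta^2$. For distinct strings, Cauchy--Schwarz on these $\nu$ indices gives
\[
|\langle\tilde F,G_b\rangle|\leq M^{-1/2}\sum_{j\in B_b}\|A_{x_j}\tilde F\|\leq M^{1/2}N^{-1/4}+\sqrt{\nu/M},
\]
and $G_b=0$ otherwise. Finally, $M^{1/2}N^{-1/4}\leq2^{-n/8}\leq C\eta$ and $\E\sqrt{\nu/M}\leq\sqrt5\,\eta$. This proves Eq.~\eqref{eq:drift}.

\emph{Comparison with a Gaussian.} We have $|e^{iy}-e^{-y^2/2}-iy|\leq Cw(|y|)$ for real $y$, and
\[
e^{i\re(\zeta g)}-e^{-\sum_bY_b^2/2}=\sum_b\bigl(e^{iY_b}-e^{-Y_b^2/2}\bigr)F_b .
\]
Equations~\eqref{eq:small} and \eqref{eq:drift}, with $d\leq\kappa\leq n$, thus give for all $|\zeta|\leq T$
\begin{equation}
\E\int\cos\re(\zeta g)\geq\E\int e^{-\sum_bY_b^2/2}-\delta,
\qquad \delta=CT^3\Bigl[\frac1R+4^R\Bigl(\frac d\kappa\Bigr)^{1/4}\Bigr].
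\label{eq:compare}
\end{equation}
Put $\zeta=\xi e^{i\vartheta}$ and average over a uniform angle $\vartheta$. By Eq.~\eqref{eq:bessel}, the mean of $\int\sum_bY_b^2$ is $(\xi^2/2)\,\E\sum_b\|G_b\|^2\leq\xi^2\bar s/2$. Jensen's inequality then bounds the averaged right side of Eq.~\eqref{eq:compare} below by $e^{-\xi^2\bar s/4}-\delta$.

We now use the identities
\[
|g|=\int_0^\infty\E_\vartheta\bigl[1-\cos\re(\xi e^{i\vartheta}g)\bigr]\frac{\mathrm d\xi}{\xi^2},
\qquad
\int_0^\infty\bigl(1-e^{-\xi^2\bar s/4}\bigr)\frac{\mathrm d\xi}{\xi^2}=\frac{\sqrt{\pi\bar s}}2 .
\]
The range $\xi<1/T$ contributes at most $1/T$ to $\E\int|g|$, because $\|g\|\leq1$, and the range $\xi>T$ contributes at most $2/T$. With Eq.~\eqref{eq:reduction}, this yields $\bar s\leq\sqrt{\pi\bar s}/2+3/T+T\delta$. Since $\sqrt{\pi\bar s}/2\leq(\bar s+\pi/4)/2$,
\[
\E\tvd(p_c,q_c)\geq1-\frac\pi4-\frac6T-CT^4\Bigl[\frac1R+4^R\Bigl(\frac d\kappa\Bigr)^{1/4}\Bigr]-2^{-n/2}.
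\]
Choose $T$ large, then $R$ large, and then $a_\epsilon\leq1$ small. If $d<a_\epsilon\kappa$, then also $n>1/a_\epsilon$, and the right side exceeds $\epsilon$.\qed

\subsection{Upper bounds}

The construction combines Walsh wave packets \cite{coifman} with the dyadic decomposition of a distribution due to Knuth and Yao \cite{knuth}.

\emph{The readout.} Let $\eta=\epsilon/2$ and $J=\lceil\log(K/\eta)\rceil$. Use $m_1=\lceil\log J\rceil$ tag qubits and $n+m_2$ data qubits, so that $m=m_1+m_2$. Both choices of $m_2$ below satisfy $m_2\geq\log(1/\eta)$, and hence $J\leq n+m_2$.

Measure the tag in the $X$ basis and read the result as $l\in\{1,\dots,2^{m_1}\}$. If $l>J$, output $0^n$. Otherwise, measure the first $l$ data qubits in the $Z$ basis, with result $u$, and the others in the $X$ basis, with result $v$. Output $h_l(u,v)$, where the maps $h_l:\{0,1\}^{n+m_2}\to\{0,1\}^n$ are chosen below. The outcomes correspond to the orthonormal states
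\[
\ket{l,u,v}=H^{\otimes m_1}\ket l\otimes\ket u\otimes H^{\otimes(n+m_2-l)}\ket v .
\]

Let $\mathcal U$ be a set of strings $u$, with lengths $l(u)$ between $1$ and $J$, such that every data string has exactly one prefix in $\mathcal U$. For any choice of strings $v_u$, every computational-basis amplitude of
\[
\sum_{u\in\mathcal U}2^{-l(u)/2}\ket{l(u),u,v_u}
\]
equals $\pm2^{-(n+m)/2}$. A diagonal layer of signs therefore prepares this state from $\ket+^{\otimes(n+m)}$. Each $u\in\mathcal U$ contributes probability $2^{-l(u)}$, which we call its mass, to the output $h_{l(u)}(u,v_u)$.

\emph{Choosing the prefixes.} Let $p$ be $K$-sparse. Let $\mathcal T_l$ be the set of $x$ for which the $l$th binary digit of $p(x)$ is one, writing $1=0.11\ldots$ if needed. Then
\begin{equation}
1-\eta\leq\sum_{l=1}^J2^{-l}|\mathcal T_l|\leq1 .
\label{eq:digits}
\end{equation}
For $l=1,\dots,J$ in turn, let $\mathcal R_l$ be the set of strings of length $l$ with no previously selected prefix. Join $x\in\mathcal T_l$ to $u\in\mathcal R_l$ by one edge for each $v$ with $h_l(u,v)=x$. Take a maximum matching, select the matched $u$, and let $v_u$ be the label of the matching edge. The mass selected before step $l$ is $1-2^{-l}|\mathcal R_l|\leq\sum_{i<l}2^{-i}|\mathcal T_i|$, so Eq.~\eqref{eq:digits} gives $|\mathcal T_l|\leq|\mathcal R_l|$.

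Let $\Phi$ be the mass left unselected after step $J$. Complete $\mathcal U$ with the remaining strings of length $J$ and arbitrary $v_u$. The selected prefixes give each $x$ mass at most $p(x)$, so the output $q$ satisfies $\tvd(p,q)\leq\Phi$. Let $n_l$ be the number of unmatched elements of $\mathcal T_l$. Then
\begin{equation}
\Phi\leq\eta+\sum_{l=1}^J2^{-l}n_l\,\mathbf 1\bigl[|\mathcal R_l|\geq\eta2^l\bigr].
\label{eq:free}
\end{equation}
Indeed, if $\Phi>\eta$, then every indicator equals one and Eq.~\eqref{eq:digits} applies.

\emph{Part (ii).} Take $m_2=\lceil\log(16/\eta^3)\rceil$, and let the $h_l$ be independent uniformly random affine maps. The values of each map are uniform and pairwise independent. Condition on $h_1,\dots,h_{l-1}$, suppose that $|\mathcal R_l|\geq\eta2^l$, and put $\Gamma=|\mathcal R_l|2^{m_2-l}\geq16/\eta^2$. Each vertex of $\mathcal T_l$ has mean degree $\Gamma$, and each vertex of $\mathcal R_l$ has mean degree $|\mathcal T_l|2^{m_2-l}\leq\Gamma$.

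A degree $X$ with mean $\lambda\leq\Gamma$ has variance at most $\lambda$, and hence
\[
\E(X-\Gamma)_+\leq2\lambda/\sqrt\Gamma .
\]
For $\lambda\geq\Gamma/2$, this follows from $\E|X-\lambda|\leq\sqrt\lambda$. For $\lambda<\Gamma/2$, it follows from $(X-\Gamma)_+\leq(X-\lambda)^2/(4(\Gamma-\lambda))$.

By K\"onig's theorem, the graph has a vertex cover of size $|\mathcal T_l|-n_l$. The number of edges is therefore at most $\Gamma(|\mathcal T_l|-n_l)+\sum(X-\Gamma)_+$, where the sum runs over all vertices. The mean number of edges is $\Gamma|\mathcal T_l|$, and the mean degrees sum to twice that. Thus $\E n_l\leq4|\mathcal T_l|/\sqrt\Gamma\leq\eta|\mathcal T_l|$.

Equations~\eqref{eq:digits} and \eqref{eq:free} now give $\E\Phi\leq2\eta=\epsilon$ for each target. Averaging over the conditions, some fixed choice of the maps has mean error at most $\epsilon$. The readout has polynomial size, and $m_1+m_2\leq\log\log K+O(\log(1/\epsilon))$.\qed

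\emph{Part (iii).} Take $K=2^n$, let $m_2$ be the least integer with $\eta2^{m_2}\geq n+2J/\eta$, and let the $h_l$ be uniformly random functions. We use the standard union bound for dispersers \cite{rt}. Fix $l$ and put $t=\lceil\eta2^l/J\rceil$. A given set of $t$ outputs and a given set of at least $\eta2^l$ prefixes of length $l$ have no edge between them with probability at most $\exp(-\eta t2^{m_2})$. There are at most $2^{nt+2^l}\leq\exp(t(n+J/\eta))$ such pairs. With probability at least $1-Je^{-J}>0$, every such pair at every level therefore has an edge.

Fix maps with this property, and let $p$ be arbitrary. If $\Phi>\eta$, more than $\eta2^l$ elements of $\mathcal R_l$ remain unmatched at each step. A maximum matching leaves no edge between unmatched vertices, so $n_l\leq t-1<\eta2^l/J$. Equation~\eqref{eq:free} gives $\Phi\leq2\eta=\epsilon$, and $m_1+m_2\leq2\log n+O(\log(1/\epsilon))$.\qed

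\section{Proof of Theorem~\ref{thm:iqp}}
\label{app:iqp}

Write the state after the diagonal layer as $N^{-1/2}\sum_{z,y}\Psi_c(z,y)\ket{z,y}$, where $z$ is visible and $y$ is hidden. The magnitude $r=|\Psi_c|$ does not depend on $c$. With $\E_z$ denoting the uniform average, $\sum_y\E_zr^2=1$ and
\begin{equation}
q_c(x)=\sum_y|a_c(x,y)|^2,\qquad a_c(x,y)=\E_z\Psi_c(z,y)\chi_x(z).
\label{eq:iqp}
\end{equation}

\subsection{Lower bound}

We need the following consequence of the central limit theorem.

\begin{lemma}
\label{lem:flat}
For every $\eta>0$ there is an integer $t\geq2$ such that, for any finite collection of $2t$-wise independent uniform signs $\varepsilon_j$ and any complex numbers $b_j$,
\[
\Bigl(\E\Bigl|\sum_jb_j\varepsilon_j\Bigr|\Bigr)^2\leq\Bigl(\frac\pi4+\eta\Bigr)\sum_j|b_j|^2+t\max_j|b_j|^2 .
\]
\end{lemma}

\begin{proof}
Otherwise, take a counterexample for each $t$, normalized so that $\sum|b_j|^2=1$. The left side is at most one, so $\max|b_j|^2\leq1/t$. Pass to a subsequence along which the covariance matrix of the sum, viewed as a vector in $\mathbb R^2$, converges.

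Each fixed mixed moment eventually equals its value for fully independent signs. By Lindeberg's theorem and Khintchine's inequality, it converges to the corresponding moment of a centered Gaussian vector $G$ with $\E|G|^2=1$. The sums thus converge in law to $G$, and their bounded second moments imply convergence of the mean modulus. Let $\sigma_\vartheta^2$ be the variance of $\re(e^{i\vartheta}G)$, whose average over $\vartheta$ is $1/2$. Then
\[
\E|G|=\frac\pi2\,\E_\vartheta\E|\re(e^{i\vartheta}G)|=\sqrt{\frac\pi2}\,\E_\vartheta\sigma_\vartheta\leq\frac{\sqrt\pi}2,
\]
which contradicts the choice of the counterexamples.
\end{proof}

\emph{The family.} Take $t$ from Lemma~\ref{lem:flat} with $\eta=\delta/2$. Put $\ell=\lfloor n/(kt)\rfloor$, $Q=2^\ell$, and $K=Q-1$. Fix a basis of $\F_Q$ over $\F_2$, and reserve $k$ disjoint blocks of $t\ell$ bits. Let $p_c$ be uniform on the set $S_c$ of strings that vanish outside block $c$ and inside it equal
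\[
(u,u^3,\dots,u^{2t-1})\qquad\text{for some }u\in\F_Q\setminus\{0\}.
\]
This is the BCH construction of limited independence \cite{abi}. Suppose that a nonempty set of at most $2t$ of these strings summed to zero. By squaring, the power sums of orders $1,\dots,2t$ of the corresponding $u$ would all vanish, contradicting the invertibility of a Vandermonde matrix. Hence the signs $\chi_x(z)$, $x\in S_c$, are uniform and $2t$-wise independent.

\emph{Error of a fixed input.} Define
\[
b_c(x,y)=\min\bigl\{1,\sqrt{p_c(x)/q_c(x)}\bigr\}\,a_c(x,y),\qquad
G_c(z,y)=\sum_xb_c(x,y)\chi_x(z),
\]
with $b_c(x,y)=0$ if $q_c(x)=0$. The coefficients $b_c(\cdot,y)$ are supported on $S_c$ and satisfy $|b_c(x,y)|^2\leq1/K$. Moreover,
\[
s:=\sum_{c,x,y}|b_c(x,y)|^2=\sum_c\bigl(1-\tvd(p_c,q_c)\bigr).
\]
By Parseval's identity and Cauchy--Schwarz,
\[
s\leq\sum_{c,x,y}\overline{b_c(x,y)}\,a_c(x,y)
\leq\sum_y\E_z\Bigl[r\sum_c|G_c|\Bigr]
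\leq\Bigl[\sum_y\E_z\Bigl(\sum_c|G_c|\Bigr)^2\Bigr]^{1/2}.
\]
For fixed $y$, the functions $G_c$ depend on disjoint blocks of $z$ and are therefore independent. Expanding the square and applying Lemma~\ref{lem:flat},
\[
s^2\leq s+(k-1)\sum_{c,y}\bigl(\E_z|G_c|\bigr)^2
\leq\Bigl[1+(k-1)\Bigl(\frac\pi4+\eta\Bigr)\Bigr]s+\frac{k^2td}K .
\]
It follows that $s/k\leq1-\Delta_k+\eta+\sqrt{td/K}$. For $m\leq\alpha n$ with $\alpha=1/(2kt)$, the last term tends to zero. The mean error $1-s/k$ is then at least $\Delta_k-\delta$ for large $n$.

\emph{The interface is efficient.} By Eq.~\eqref{eq:encoder}, it suffices to treat $H^{\otimes n}\ket{\omega_c}$. Outside block $c$, its qubits are in the state $\ket+$. Read block $c$ of $z$ as $(z_1,\dots,z_t)\in\F_Q^t$ in the trace-dual basis. The amplitude on this block is $W(z)/\sqrt{KQ^t}$, where
\[
W(z)=\sum_{u\neq0}(-1)^{\operatorname{tr}P_z(u)},\qquad P_z(u)=\sum_{i=1}^tz_iu^{2i-1},
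\]
and $\operatorname{tr}:\F_Q\to\F_2$ is the field trace. The equation $v^2+v=P_z(u)$ has $1+(-1)^{\operatorname{tr}P_z(u)}$ solutions $v$. Hence
\[
W(z)=\#\{(u,v)\in\F_Q^2:v^2+v=P_z(u)\}-Q-1 .
\]
Lauder and Wan give a deterministic algorithm that computes the zeta function, and hence the number of zeros, of a bivariate polynomial over $\F_{2^\ell}$ in time polynomial in $\ell$ and the degree \cite[Thm.~1]{lauder}. Amplitude ratios are therefore computable in polynomial time.

For sampling, we use Weil's bound: a polynomial $P$ of odd degree $e$ satisfies $|\sum_{u\in\F_Q}(-1)^{\operatorname{tr}P(u)}|\leq(e-1)\sqrt Q$ \cite[Thm.~5.38]{lidl}. It gives $W(z)^2\leq8t^2K$ for every nonzero block. Output the zero block with its probability $K/Q^t\leq1/2$. Otherwise, draw uniform nonzero blocks until one is accepted, accepting each with probability $W(z)^2/(8t^2K)$. This produces an exact sample. Since $\sum_zW(z)^2=KQ^t$, each trial succeeds with probability at least $1/(16t^2)$.\qed

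\subsection{Upper bound}

We attach Gaussian coefficients to each target, in the spirit of a holographic diffuser \cite{goodman}, and take the average of the $k$ resulting magnitudes as the common input.

\emph{The machine.} Let $\gamma_{c,x,y}$ be independent standard complex Gaussians, and put $\rho=1-\Delta_k=[1+(k-1)\pi/4]/k$. Define
\[
G_c(z,y)=\sum_x\sqrt{p_c(x)}\,\gamma_{c,x,y}\chi_x(z),\qquad
r=\frac1{k\sqrt\rho}\sum_c|G_c|,\qquad \Psi_c=r\,\frac{G_c}{|G_c|}.
\]
At each point $(z,y)$, the $G_c$ are independent standard complex Gaussians, with $\E|G_c|=\sqrt\pi/2$. Thus $\E r^2=1$, $\E r^4\leq C$, and $\E[r|G_c|]=\sqrt\rho$.

Let $Z=d^{-1}\sum_y\E_zr^2$. The summands are independent, so $\E|Z-1|\leq Cd^{-1/2}$. The normalized functions $\Psi_c/\sqrt{dZ}$ have the same magnitude for every $c$ and hence define a diagonally conditioned machine. With $a_c(x,y)=\E_z\Psi_c(z,y)\chi_x(z)$, Eq.~\eqref{eq:iqp} gives its output as
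\[
q_c=\tilde q_c/Z,\qquad \tilde q_c(x)=\frac1d\sum_y|a_c(x,y)|^2 .
\]

\emph{Its error.} The conditional mean of $\gamma_{c,x,y}$ given $G_1(z,y),\dots,G_k(z,y)$ is $\sqrt{p_c(x)}\,\chi_x(z)G_c(z,y)$. Therefore
\[
\E\bigl[\overline{\gamma_{c,x,y}}\,a_c(x,y)\bigr]=\sqrt{p_c(x)}\;\E[r|G_c|]=\sqrt{\rho\,p_c(x)} .
\]
Fix $c$ and $x$, and set
\[
\beta_y=\sqrt{\rho\,p_c(x)}\,\gamma_{c,x,y},\qquad
X_y=2\re\bigl(\overline{\beta_y}\,a_c(x,y)\bigr)-|\beta_y|^2\leq|a_c(x,y)|^2 .
\]
The $X_y$ are independent and identically distributed, with mean $\rho\,p_c(x)$. H\"older's inequality, with the sixth moment of $\beta_y$ and the second moment of $a_c(x,y)$, gives
\[
\bigl(\E|X_y|^{3/2}\bigr)^{2/3}\leq C\Bigl(\sqrt{p_c(x)\,\E\tilde q_c(x)}+p_c(x)\Bigr).
\]
For independent centered variables $V_y$, the von Bahr--Esseen inequality \cite{bahr} states that $\E|\sum V_y|^{3/2}\leq2\sum\E|V_y|^{3/2}$. Applied to $V_y=X_y-\E X_y$, it yields
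\[
\E\bigl(\rho\,p_c(x)-\tilde q_c(x)\bigr)_+\leq\E\Bigl|\frac1d\sum_yV_y\Bigr|
\leq Cd^{-1/3}\Bigl(\sqrt{p_c(x)\,\E\tilde q_c(x)}+p_c(x)\Bigr).
\]
Since $\sum_x\E\tilde q_c(x)=\E Z=1$, the right side sums over $x$ to at most $Cd^{-1/3}$. Also $\sum_x|q_c(x)-\tilde q_c(x)|=|Z-1|$. Hence, for every $c$,
\[
\E\tvd(p_c,q_c)\leq1-\rho+\E\sum_x\bigl(\rho\,p_c(x)-\tilde q_c(x)\bigr)_++\E|Z-1|\leq\Delta_k+C2^{-m/3}.
\]
Averaging over the conditions, some realization of the Gaussians satisfies this bound on the mean error.\qed

\end{document}
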